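# When Does Growth Alone Stabilize Proximal Langevin Monte Carlo?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inexact Proximal Langevin Algorithm (IPLA) was designed for convex potentials of polynomial growth. Its analysis rests on moment bounds that are uniform in time and in the stepsize. We ask whether growth alone yields such bounds. For potentials on $\mathbb R^d$ that grow like $|x|^{q+1}$, $q\ge1$, with Hessian of order $|x|^{q-1}$, the answer is yes if and only if $q=1$ and $d\le2$. In that case we prove Gaussian moment bounds and convergence of the invariant law without convexity, dissipativity or a functional inequality. For $d\ge3$ we construct a smooth potential with bounded Hessian and nearly standard Gaussian tails on which both IPLA and the Unadjusted Langevin Algorithm are transient for every small stepsize. For $q>1$, IPLA is always ergodic, but its invariant law can escape to infinity at the sharp rate $\tau^{-1/(q-1)}$ as the stepsize $\tau$ tends to zero.

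## 1 Introduction

Langevin Monte Carlo methods sample from a density $\mu^*\propto e^{-V}$ on $\mathbb R^d$ by discretizing the diffusion
$$
\mathrm dY_t=-\nabla V(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t. \tag{1}
$$
The explicit discretization, known as the Unadjusted Langevin Algorithm (ULA), can be transient when $V$ grows faster than quadratically (Roberts and Tweedie 1996; Mattingly, Stuart, and Higham 2002). Benko, Chlebicka, Endal, and Miasojedow (2024) therefore replace the gradient step by an approximation of
$$
\operatorname{prox}_V^\tau(x)\in\operatorname*{arg\,min}_{y\in\mathbb R^d}\Big\{V(y)+\tfrac1{2\tau}|y-x|^2\Big\}.
$$
They explain the stability of the resulting algorithm, IPLA, by the fact that this step never increases $V$. They also bound all moments of the chain, uniformly in time and in $\tau$.

The explanation does not involve convexity, but their proof does. For the diffusion, growth of $V$ is enough, since reversibility identifies the invariant law as $\mu^*$. This suggests the question studied here: *if the growth conditions are kept and convexity is dropped, does IPLA remain stable?*

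The time-uniform results that we know for non-convex potentials all put another hypothesis in place of convexity. The usual ones are:

- dissipativity, $\nabla V(x)\cdot x\ge c|x|^2-C$, or a weaker radial drift condition (Mattingly, Stuart, and Higham 2002; Erdogdu and Hosseinzadeh 2021);
- convexity at infinity (Majka, Mijatović, and Szpruch 2020; Johnston et al. 2025; Renaud et al. 2025);
- a functional inequality for $\mu^*$ (Vempala and Wibisono 2019; Wibisono 2019).

Mou et al. (2022) bound moments without such hypotheses, but their bounds grow with the time horizon.

## 2 Our Contribution

We answer the question for every dimension $d$ and every growth exponent $q+1\ge2$.

| Regime | Behavior for small $\tau$ | Result |
|---|---|---|
| $q=1$, $d\le2$ | uniform Gaussian moments; the invariant law tends to $\mu^*$ | Theorem 5.1 |
| $q=1$, $d\ge3$ | the chain can be transient | Theorem 5.2 |
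| $q>1$, any $d$ | always ergodic; worst-case $m$-th moment of exact order $\tau^{-m/(q-1)}$ | Theorem 5.3 |

The first two rows also hold for ULA. Thus, for potentials with Lipschitz gradient, quadratic growth can replace dissipativity exactly when $d\le2$.

The obstruction is the loss of reversibility. At a fixed stepsize, the chain crosses a steep barrier slightly more easily than a gentle barrier of the same height. A row of asymmetric barriers therefore transports it in one direction. In $\mathbb R^3$ such a row fits along a fractal curve on which a potential grows quadratically with a slope that is negligible at the scale of the barriers. In the plane, a Sard-type theorem excludes this.

Several ideas come from earlier work. The fractal curve is a variant of Whitney's (1935) example, and Lemma A.1 is a form of the $C^{1,1}$ Sard theorem of Bates (1993). The same pair of facts appears in the study of gradient flows, stochastic approximation and the Mather quotient (Hurley 1995; Benaïm 1999; Fathi, Figalli, and Rifford 2009). Transport by asymmetric barriers is the ratchet effect (Reimann 2002), and our small-noise estimates follow Freidlin and Wentzell (2012). Katsoulakis, Pantazis, and Rey-Bellet (2014) quantified the irreversibility of numerical schemes. Roberts, Rosenthal, and Schwartz (1998) showed that suitably chosen small perturbations can destroy the ergodicity of a Markov chain. Our counterexamples need no perturbation other than the discretization itself.

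## 3 Description of our setting

For $q\ge1$ we consider the following assumption.

**(G$_q$)** $V\in C^2(\mathbb R^d)$, $\min V=V(0)=0$, and for some $\lambda,b,L>0$,
$$
V(x)\ge\lambda|x|^{q+1}-b,\qquad \|\nabla^2V(x)\|\le L(1+|x|)^{q-1}.
$$

Some comments are in order.

(i) The position and value of the minimum are only a normalization.

(ii) The Hessian bound is the two-sided form of the smoothness condition of Benko et al. (2024). For $q=1$, every normalized $C^2$ potential in their class satisfies (G$_1$).

(iii) The assumption allows wells of unbounded depth, as in $V(x)=|x|^2\big(2+\sin(10\log(1+|x|^2))\big)$. This potential is not dissipative, and its Gibbs measure has no Poincaré inequality.

We write $\square_i=i+[0,1)^d$ for $i\in\mathbb Z^d$, $x=(x_1,x')$, and $\mathbf e=(1,0,\dots,0)$. We fix a smooth function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. The positive constants $c,C$ may change from line to line.

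## 4 Inexact Proximal Langevin Algorithm

We study the Markov chain
$$
X_{k+1}=S_\tau(X_k)+\Theta_k+Z_{k+1},\qquad Z_k\sim\mathcal N(0,2\tau\,\mathsf{Id})\ \text{i.i.d.},\qquad|\Theta_k|\le\delta. \tag{2}
$$
For IPLA, $S_\tau$ is any Borel selection of $\operatorname{prox}_V^\tau$. For ULA, $S_\tau=\mathsf{Id}-\tau\nabla V$. Under (G$_1$) with $\tau L\le\frac12$, the proximal problem is strongly convex and no selection is needed.

The error is $\Theta_k=\Theta(X_k,\xi_k)$, where $\Theta$ is any Borel map and the seeds $\xi_k$ are i.i.d. and independent of the noise. The exact algorithm corresponds to $\delta=0$. The transition densities are positive, so there is at most one invariant law. We denote it by $\pi_\tau$.

## 5 Theoretical results

We begin with the positive result. The three theorems of this section are proved in Appendix B.

**Theorem 5.1 (Moment bound in the plane).** *Let $d\le2$, let $V$ satisfy (G$_1$), and let $\kappa\ge0$. There are $\tau_0,a,c,C>0$, depending only on $\lambda,b,L,\kappa$, such that for $\tau\le\tau_0$ and $\delta\le\kappa\tau$ both IPLA and ULA have an invariant law and satisfy*
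$$
\sup_k\mathbb E_x\,e^{c|X_k|^2}\le Ce^{C|x|^2},\qquad \|\pi_\tau-\mu^*\|_{\rm TV}\le C\big(\sqrt\tau+\delta/\tau\big)^a .
$$
*Moreover, for every $\varepsilon>0$ there are $\tau_\varepsilon,C_\varepsilon>0$ such that for $\tau\le\tau_\varepsilon$,*
$$
\big|\log\pi_\tau(\square_i)+V(i)\big|\le C_\varepsilon+\varepsilon|i|^2\qquad\text{for all }i\in\mathbb Z^d. \tag{3}
$$

In dimension three, even recurrence can fail.

**Theorem 5.2 (Transience).** *Let $d\ge3$ and $\varepsilon>0$. There are $\tau_0>0$ and $V\in C^\infty(\mathbb R^d)$ satisfying (G$_1$) such that:*

*(i) each derivative of $V$ of order at least two is bounded;*

*(ii) $\big|V(x)-\frac12|x|^2\big|\le\varepsilon|x|^2+C$;*

*(iii) for every $\tau\le\tau_0$, every $\delta\ge0$ and every starting point, both IPLA and ULA satisfy $|X_k|\to\infty$ almost surely.*

For super-quadratic potentials the proximal step does prevent transience. However, the radius within which it confines the chain depends on $\tau$.

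**Theorem 5.3 (Super-quadratic growth).** *Let $q>1$, $d\ge1$, $\tau,\delta\le1$, and $R_\tau=\tau^{-1/(q-1)}$.*

*(i) Under (G$_q$), IPLA is geometrically ergodic, and $\sup_k\mathbb E_x|X_k|^m\le C_m(|x|^m+R_\tau^m)$ for all $m\ge1$.*

*(ii) There are a smooth radial $V$ satisfying (G$_q$) and $c>0$ such that, for all sufficiently small $\tau$,*
$$
\pi_\tau\big(|x|\le cR_\tau\big)\le\exp\big(-cR_\tau^{\,q+1}\big).
$$

**Corollary 5.4.** *For exact IPLA and given $d,q\ge1$, the following are equivalent.*

*(a) For every $V$ satisfying (G$_q$), $\limsup_{\tau\to0}\sup_k\mathbb E_0|X_k|<\infty$.*

*(b) For every such $V$, the law $\pi_\tau$ exists for small $\tau$ and converges weakly to $\mu^*$.*

*(c) $q=1$ and $d\le2$.*

*Proof.* By Theorem 5.1, (c) implies (a) and (b). If (c) fails, the potential of Theorem 5.2 or of Theorem 5.3(ii) violates both. ∎

**Remark 5.5.** The constants in Theorem 5.1 come from a compactness argument and are not explicit. The counterexamples concern very long times and are compatible with finite-time error bounds. Theorem 5.3 uses the global minimizer in the definition of the proximal step.

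## 6 Examples

We now construct the potentials of Theorems 5.2 and 5.3(ii).

### Example 1: A ratchet along a Whitney curve

We work in $\mathbb R^3$.

**Step 1: a function that rises along its critical set.** Let $\mathsf Q=[0,1]\times[-\frac12,\frac12]^2$ and $f_0(x)=\sigma(3x_1-1)$. Place $125$ disjoint cubes $\mathsf Q_i=a_i+\mathsf Q/10$ in the interior of $\mathsf Q$.

Choose disjoint arcs $\Gamma_0,\dots,\Gamma_{125}$ that lie, apart from their endpoints, in $\operatorname{int}\mathsf Q\setminus\bigcup_i\mathsf Q_i$. The arc $\Gamma_0$ joins $0$ to $a_1$. For $i\ge1$, the arc $\Gamma_i$ joins $a_i+\mathbf e/10$ to $a_{i+1}$, where $a_{126}=\mathbf e$. Choose a smooth function $f_1$ equal to

- $f_0$ near the complement of $\operatorname{int}\mathsf Q$;
- $\big(i-1+f_0(10(x-a_i))\big)/125$ near $\mathsf Q_i$;
- $i/125$ near $\Gamma_i$.

These prescriptions agree near the points where the sets meet, so $f_1$ exists.

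Now replace the rescaled copy of $f_0$ in each small cube by the corresponding copy of $f_1$, and iterate. The $n$-th correction is a sum of disjointly supported copies of $f_1-f_0$, of amplitude $125^{-n}$ and size $10^{-n}$. Its second derivatives are $O((4/5)^n)$ and its third derivatives are $O(8^n)$. Since $10^{1/12}<5/4$, the iterates converge to a bounded function $f\in C^{2,1/12}$.

The cubes of generation $n$, together with the arcs drawn in earlier cubes, form a continuum containing $0$ and $\mathbf e$. These continua decrease to a continuum $\Gamma$ in which the arcs are dense. Near a given arc, all sufficiently late iterates are constant. Hence $\nabla f=0$ and $\nabla^2f=0$ on $\Gamma$.

**Step 2: quadratic growth.** Fix a small $h>0$ and put $r_n=(1+h)^n$ for $n\in\mathbb Z$. On the slab $r_n\le x_1\le r_{n+1}$ define
$$
\widetilde W(x)=\tfrac12r_n^2+\tfrac12(r_{n+1}^2-r_n^2)\,f\Big(\frac{x-r_n\mathbf e}{hr_n}\Big).
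$$
This function is constant near each plane $x_1=r_n$, so the pieces fit together.

Let $\chi$ be a smooth $0$-homogeneous cutoff, equal to $1$ on $\{|x'|\le hx_1\}$ and to $0$ outside $\{|x'|\le2hx_1\}$. Set $W=\chi\widetilde W+(1-\chi)|x|^2/2$. Then $W((1+h)x)=(1+h)^2W(x)$, so $\nabla W$ is Lipschitz. Also $|W-\frac12|x|^2|\le Ch|x|^2$, with $C$ independent of $h$.

Both $\nabla W$ and $\nabla^2W$ vanish on the unbounded connected set $\Gamma_\infty=\bigcup_{n\ge0}(r_n\mathbf e+hr_n\Gamma)$. Scaling the Hölder estimate gives, for large $|x|$,
$$
\operatorname{dist}(x,\Gamma_\infty)=O(|x|^{1/2})\quad\Longrightarrow\quad|\nabla W(x)|=O\big(|x|^{-1/12}|x|^{13/24}\big)=O(|x|^{11/24}). \tag{4}
$$

**Step 3: a smooth curve near $\Gamma_\infty$.** Take the preimage of $\Gamma_\infty$ under $y\mapsto|y|y$. The closed unit lattice cubes that meet it form an infinite face-connected family. By König's lemma, their centers contain an infinite self-avoiding lattice path.

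Discard an initial piece so that the path stays far from the origin, and round its corners in a fixed smooth way. Map it by $y\mapsto|y|y$ and parametrize the image by arclength. At $y$, this map stretches all lengths by a factor between $|y|$ and $2|y|$. We obtain a curve $\gamma:[0,\infty)\to\mathbb R^3$ with $r(t):=|\gamma(t)|\to\infty$ and
$$
\operatorname{dist}(\gamma,\Gamma_\infty)\le Cr^{1/2},\quad|\gamma^{(m)}|\le C_mr^{(1-m)/2}\ \ (m\ge1),\quad|\gamma(t)-\gamma(\tilde t)|\ge c\min\{r(t)^{1/2},|t-\tilde t|\}.
$$
Its length inside the ball of radius $R$ is $O(R^2)$. For a small $c_0>0$, the normal discs of radius $c_0r(t)^{1/2}$ are disjoint and form a tubular neighborhood. On it, the foot-point parameter $t(x)$ satisfies $|\nabla t|\le2$ and $\|\nabla^2t\|\le Cr^{-1/2}$.

**Step 4: the ratchet.** Let $\ell\ge1$ be the constant of Lemma A.4. Let $v$ be the function of period $\omega=\ell+5$ given by
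$$
v(y)=\begin{cases}0&\text{on }[-1,1],\\ \sigma(y-1)&\text{on }[1,2]\quad\text{(steep slope)},\\ 1&\text{on }[2,4],\\ \sigma\big((4+\ell-y)/\ell\big)&\text{on }[4,4+\ell]\quad\text{(gentle slope)}.\end{cases} \tag{5}
$$
Put $s(t)=r(t)^{12/25}$ and $\phi(t)=\int_0^t s^{-1}$. The exponent is chosen so that $\frac{11}{24}<\frac{12}{25}<\frac12$. For $w\perp\gamma'(t)$ in the tube, define
$$
H(\gamma(t)+w)=\sigma(t-1)\,\sigma\Big(3-\frac{4|w|}{c_0r(t)^{1/2}}\Big)\Big[s(t)^2v(\phi(t))+\tfrac12|w|^2\Big],
$$
and set $H=0$ elsewhere.

The bracket and its first two derivatives in $x$ are $O(r)$, $O(r^{1/2})$ and $O(1)$. The first two derivatives of the cutoff are $O(r^{-1/2})$ and $O(r^{-1})$. Thus $H$ has bounded Hessian, and $0\le H\le C(1+|x|)$.

Finally, let $V$ be the convolution of $W+H$ with a smooth, even, compactly supported probability density. This changes the function and its gradient by $O(1)$.

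### Example 2: A self-similar sawtooth

Let $q>1$ and $\beta=2q+2$. Let $\Lambda=K^4$, where $K$ is a large constant. Define a smooth function $F$ on $(0,\infty)$ by
$$
F(r)=r^{-\beta}\Lambda^{(q+1+\beta)\,\sigma(r-\Lambda+1)}\quad\text{for }1\le r\le\Lambda,\qquad F(\Lambda r)=\Lambda^{q+1}F(r).
$$
Each period consists of a long descent followed by a thin, high wall. By self-similarity, $V(x)=\sigma(2|x|-1)F(|x|)$ satisfies (G$_q$).

### Conclusion

Descent and growth give moment bounds uniform in the stepsize only for quadratic growth in dimension at most two. In every other case, an additional hypothesis on the shape of the potential is necessary.

# Appendix

## A Auxiliary results

The first lemma is the only place where $d\le2$ is used.

**Lemma A.1.** *Let $d\le2$ and $A,K,\varepsilon>0$. There is $h\in(0,1]$ with the following property. If $S\subset\{|x|\le K\}$ and $f:S\to\mathbb R$ satisfies $|f(x)-f(y)|\le A(|x-y|^2+h^2)$, then every interval of length $\varepsilon$ contains an open interval of length $h$ disjoint from $f(S)$.*

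*Proof.* We may take $d=2$. If the lemma fails, there are $h_n\to0$ and corresponding functions $f_n$ whose values, after adding constants, become dense in $[0,\varepsilon]$. Restrict their graphs to $\mathbb R^2\times[0,\varepsilon]$ and take a Hausdorff limit of the closures along a subsequence. The limit is the graph of a surjection $f:S\to[0,\varepsilon]$, where $S$ is compact and $|f(x)-f(y)|\le A|x-y|^2$. We reach a contradiction by showing that $f(S)$ is null.

The points of $S$ that are not Lebesgue density points can be covered by discs with $\sum r^2$ arbitrarily small. Their image is therefore null.

Let $x$ be a density point and let $m\in\mathbb N$. If $y\in S$ is close enough to $x$, each point $x+k(y-x)/m$, $0\le k\le m$, lies within $|y-x|/m$ of $S$. Chaining gives $|f(x)-f(y)|\le9A|x-y|^2/m$. Hence, given $\eta>0$, every density point has a radius $r\le1$ with $\operatorname{diam}f(S\cap B(x,5r))\le\eta r^2$. By the $5r$-covering lemma, the image of the density points has outer measure at most $\eta(K+1)^2$. ∎

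Next we compare the chain with the diffusion over a time of order one. Let $n=\lceil1/\tau\rceil$ and $T=n\tau\in[1,2]$. Let $Q$ be the $n$-step kernel of (2), and let $P$ be the kernel of (1) at time $T$.

**Lemma A.2.** *Assume (G$_1$), $\delta\le\kappa\tau$ and $\tau\le\min\{1,1/(2L)\}$. The following hold, with constants depending only on $d,L,\kappa$ and the indicated parameter.*

*(i) Let $\alpha>1$ have conjugate exponent $\alpha'$, and let $\tau\le\tau_\alpha$. For $x,\tilde x\in\square_i$, $f\ge0$, and $(\mathsf K,\widetilde{\mathsf K})$ equal to $(Q,P)$ or $(P,Q)$,*
$$
\mathsf Kf(x)\le C_\alpha e^{|i|^2/\alpha}\big(\widetilde{\mathsf K}f^{\alpha'}(\tilde x)\big)^{1/\alpha'}.
$$

*(ii) For all $x,\tilde x$,*
$$
\operatorname{KL}\big(Q(x,\cdot)|P(x,\cdot)\big)\le C(\tau+\delta^2/\tau^2)(1+|x|^2),\qquad\operatorname{KL}\big(P(x,\cdot)|P(\tilde x,\cdot)\big)\le C|x-\tilde x|^2.
$$

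*(iii) For $x\in\square_i$, both $Q(x,\square_j)$ and $P(x,\square_j)$ are at least $\exp\big(-C(1+|i-j|^2+|\nabla V(i)|^2)\big)$.*

*(iv) $P(i,\square_j)\le C\exp\big(\frac12V(i)-\frac12\inf_{\square_j}V-c|\nabla V(i)|^2\big)$.*

*Proof.* We condition on the seeds. All bounds are uniform in them and can be averaged afterwards.

Both schemes satisfy $|S_\tau(x)-x+\tau\nabla V(x)|\le2L\tau^2|\nabla V(x)|$. Interpolate the chain started at $x$ by an Itô process $w$ whose drift is constant on each step. Following Arnaudon, Thalmaier, and Wang (2006), add $(1-t/T)(x-\tilde x)$ to the diffusion started at $\tilde x$. The shifted process starts at $x$ and has an unchanged endpoint.

Both processes have noise $\sqrt2B$ and drifts of linear growth, so Girsanov's theorem applies. Let $e_t$ be the difference of the two drifts, and let $t_-=\tau\lfloor t/\tau\rfloor$. For $|x-\tilde x|\le\sqrt d$, Gronwall's lemma gives, under either law,
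$$
\sup_{t\le T}|w_t|\le C\big(1+|x|+\sup_{t\le T}|B_t|\big). \tag{6}
$$
Consequently,
$$
\int_0^T|e_t|^2\mathrm dt\le C\Big(\frac{\delta^2}{\tau^2}+|x-\tilde x|^2+\tau^2\big(1+|x|^2+\sup_{t\le T}|B_t|^2\big)+\int_0^T|B_t-B_{t_-}|^2\mathrm dt\Big).
$$

Taking expectations gives the first bound in (ii). For the second, apply the shift to two diffusions, in which case $|e_t|\le C|x-\tilde x|$.

By the Cauchy–Schwarz inequality, the density $D$ of either path law with respect to the other satisfies $\mathbb ED^\alpha\le\big(\mathbb E\exp(\alpha^2\int_0^T|e_t|^2\mathrm dt)\big)^{1/2}$. For small $\tau$ this is at most $C_\alpha e^{|i|^2}$; the last integral in the display above is handled by Jensen's inequality in $t$. Hölder's inequality gives (i).

For (iii), let $\mathbb W$ be the law of $x+t(j-x)/T+\sqrt2B_t$. The event $E=\{w_T\in\square_j\}$ has $\mathbb W(E)\ge c$. If $\mathbb P$ is the path law of the chain or of the diffusion from $x$, then $\operatorname{KL}(\mathbb W|\mathbb P)\le C(1+|i-j|^2+|\nabla V(i)|^2)$. Now use $-\log\mathbb P(E)\le(\operatorname{KL}(\mathbb W|\mathbb P)+\log2)/\mathbb W(E)$.

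For (iv), the density of the diffusion with respect to the law of $w=i+\sqrt2B$ is
$$
\exp\Big(\tfrac12V(i)-\tfrac12V(w_T)+\int_0^T\big(\tfrac12\Delta V-\tfrac14|\nabla V|^2\big)(w_t)\,\mathrm dt\Big).
$$
Here $\Delta V\le dL$. Outside an event of probability $Ce^{-c|\nabla V(i)|^2}$, we have $|\nabla V(w_t)|\ge\frac12|\nabla V(i)|$ for all $t\le T$. ∎

In both counterexamples, a rescaling makes the noise small. Let $\zeta_k\sim\mathcal N(0,2\tau\vartheta\,\mathsf{Id})$ be i.i.d., where $\tau$ is fixed and $\vartheta\to0$. We call $\mathcal A(z)=|z|^2/(4\tau)$ the *action* of $z$.

**Lemma A.3.** *(i) Given $z_1,\dots,z_m$ and $\eta>0$, for small $\vartheta$,*
$$
\mathbb P\big(|\zeta_k-z_k|\le\eta\text{ for all }k\le m\big)\ge\tfrac12\exp\Big(-\frac1\vartheta\sum_k\mathcal A(z_k)\Big).
$$

*(ii) Let $0<a<a'$, $\nu>0$ and $N=\lfloor e^{a/\vartheta}\rfloor$. Call the noise* quiet *if $\sum_{k<i\le l}(\mathcal A(\zeta_i)-\nu)<a'$ for all $0\le k<l\le N$. For small $\vartheta$, this has probability at least $1-e^{-c/\vartheta}$.*

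*(iii) Suppose the noise is quiet, $1\le\rho\le2$, and $k<l\le N$. If real numbers $\Psi_k,\dots,\Psi_l$ satisfy*
$$
\Psi_i-\Psi_{i-1}\le\rho(\mathcal A(\zeta_i)+\nu)-4\nu\,\mathbb 1_{\{i>k+1\}}\qquad(k<i\le l),
$$
*then $\Psi_l-\Psi_k<\rho a'+4\nu$.*

*Proof.* For (i), shifting the Gaussian density and using symmetry gives $\mathbb P(|\zeta-z|\le\eta)\ge e^{-\mathcal A(z)/\vartheta}\,\mathbb P(|\zeta|\le\eta)$.

For (ii), fix $\theta\in(a/a',1)$. For small $\vartheta$,
$$
\mathbb E\,e^{\theta(\mathcal A(\zeta)-\nu)/\vartheta}=(1-\theta)^{-d/2}e^{-\theta\nu/\vartheta}\le1.
$$
The maximal inequality for supermartingales and a union bound over $k$ bound the failure probability by $Ne^{-\theta a'/\vartheta}$.

Part (iii) follows by summation, since $\rho(\mathcal A+\nu)-4\nu\le\rho(\mathcal A-\nu)$. ∎

We now show that the profile (5) moves the chain forward. On $\mathbb R^3$, put $G(y)=v(y_1)+\frac12|y'|^2$ and
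$$
\mathcal B=\{|y_1|\le1,\ |y'|\le\tau^{-1}\},\qquad\mathcal B^+=\{|y_1-\omega|\le\tfrac12,\ |y'|\le\tau^{-1}-\tfrac14\},
$$
$$
\mathcal D=\{|y_1|\le\omega+1,\ |y'|\le\tau^{-1}\}.
$$

**Lemma A.4.** *There are $\ell\ge1$ and $\tau_0>0$ such that each $\tau\le\tau_0$ admits $\eta,c,\vartheta_0>0$ with the following property. Let $S$ be $\operatorname{prox}_G^\tau$ or $\mathsf{Id}-\tau\nabla G$, let $\vartheta\le\vartheta_0$, and let*
$$
Y_{k+1}=S(Y_k)+\Theta_k+\zeta_{k+1},\qquad Y_0\in\mathcal B.
$$
*Suppose that $\Theta_k$ is adapted and that $|\Theta_k|\le\eta$ whenever $Y_k\in\mathcal D$. Then, with probability at least $1-e^{-c/\vartheta}$, the process reaches $\mathcal B^+$ without leaving $\mathcal D$.*

*Proof.* The map $S$ multiplies $y'$ by a factor in $[0,1-\tau/2]$. On the first coordinate it acts as $y\mapsto y-\tau u'(y)$, where $u$ is either $v$ or its Moreau envelope. In the latter case $u'=v'\circ(\mathsf{Id}+\tau v')^{-1}$.

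In both cases, for small $\tau$, $u=v$ on the flat pieces and $u'$ has the sign of $v'$. Moreover, $u\to v$ in $C^3$ as $\tau\to0$. On the gentle slopes, $|u'|\le C/\ell$ and $|u'''|\le C/\ell^3$. In Steps 1 and 2, all constants depend only on $\sigma$.

Consider a step from $y$ to $y+\Delta$. It requires the noise $z=\Delta+\tau u'(y)$, and the reverse step requires $\bar z=-\Delta+\tau u'(y+\Delta)$. Put $\Psi=u-\frac\tau4(u')^2$. The error formula for the trapezoidal rule gives
$$
\frac{z^2-\bar z^2}{4\tau}=\Psi(y+\Delta)-\Psi(y)+\frac{u'''(\xi)\Delta^3}{12} \tag{7}
$$
for some $\xi$ between the two points.

**Step 1: the steep slope is cheap.** The map $y\mapsto y-\tau u'(y)$ is an increasing homeomorphism of $[1,2]$ with no interior fixed point. Reversing one of its orbits gives a sequence $(y_k)_{k\in\mathbb Z}$ that increases from $1$ to $2$, with $\Delta_k=\tau u'(y_{k+1})$ and $\bar z_k=0$. By (7) and convergence of Riemann sums, its total action is
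$$
1+\frac{\tau^2}{12}\Big(\int\sigma'''(\sigma')^2+o(1)\Big)=1-\frac{\tau^2}6\Big(\int(\sigma'')^2\sigma'+o(1)\Big)\le1-c_1\tau^2
$$
for some $c_1>0$.

**Step 2: the gentle slope is more expensive.** Let $y\in[-2-\ell,0]$ and $|\Delta|\le\frac12$. For small $\tau$ we have $|\bar z|\le1$ and $|\Delta|\le|z-\bar z|$. Hence both $\tau|u'(y)|$ and $\tau|u'(y+\Delta)|$ are at most $2(|z|+|\bar z|)$. Since $|\Delta|^3\le4\bar z^2+4\tau^3|u'(y+\Delta)|^3$, we get
$$
\tfrac1{12}|u'''(\xi)||\Delta|^3+\ell^{-4}\tau^3u'(y)^2\le C\bar z^2+C\ell^{-4}\tau z^2.
$$
Fix $\ell$ with $4C\ell^{-4}\le c_1$, and put $\rho=1+c_1\tau^2$. For small $\tau$, (7) yields
$$
\Psi(y+\Delta)-\Psi(y)\le\rho\,\mathcal A(z)-\ell^{-4}\tau^3u'(y)^2. \tag{8}
$$

**Step 3: there is no backward exit.** From now on $\tau$ is fixed. Choose
$$
1-c_1\tau^2<a_0<a<a'<1/\rho.
$$
The function $\Psi$ equals $1$ just to the left of the gentle slope $(-1-\ell,-1)$ and $0$ just to its right. We can therefore choose $y_-<y_+$ on this slope, and then $\nu\in(0,1)$, such that
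$$
\inf_{[y_--1,\,y_-]}\Psi-\sup_{[y_+,\,y_++1]}\Psi>\rho a'+4\nu,\qquad\ell^{-4}\tau^3(u')^2\ge4\nu\ \text{ on }[y_-,y_+].
$$

Suppose the noise is quiet. Then $|\zeta_i|\le\sqrt{8\tau}\le\frac18$ for $i\le N$. Take $\eta\le\frac18$ so small that $\mathcal A(\zeta+\Theta)\le\mathcal A(\zeta)+\nu$ whenever $|\zeta|\le\frac18$ and $|\Theta|\le\eta$. Each step from $\mathcal D$ then changes the first coordinate by at most $\frac12$ and ends with $|y'|\le\tau^{-1}-\frac14$.

Assume that, by time $N$, the first coordinate drops to $y_-$ or below before reaching $\omega-\frac12$. Let $l$ be the first such time, and let $k<l$ be the last time at which it is at least $y_+$. Then (8) and Lemma A.3(iii) contradict the choice of $y_\pm$.

Thus, up to time $N$, the process stays in $\mathcal D\cap\{y_1>y_-\}$ until its first coordinate is at least $\omega-\frac12$. At that moment it lies in $\mathcal B^+$.

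**Step 4: there is a forward exit.** From each $y\in[y_-,\omega]$, some finite noise sequence of total action less than $a_0$ leads beyond $\omega$. Indeed, sliding down a slope costs nothing, and crossing a flat piece of length $D$ in $m$ equal steps costs $D^2/(4\tau m)$. Short steps near the ends of a slope cost arbitrarily little. The single climb follows a finite part of the orbit from Step 1.

By continuity and compactness, finitely many such sequences suffice; let $m_0$ bound their lengths. After decreasing $\eta$, they still work when each term is perturbed by at most $2\eta$.

Divide time into blocks of length $m_0$. By Lemma A.3(i), in each block the noise follows the appropriate sequence to within $\eta$ with conditional probability at least $\frac12e^{-a_0/\vartheta}$. The probability that no block before time $N$ does so is at most $\exp\big(-\frac12e^{-a_0/\vartheta}\lfloor N/m_0\rfloor\big)$. Since $a>a_0$, Step 3 and Lemma A.3(ii) complete the proof. ∎

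## B Proofs of the main results

### Proof of Theorem 5.1

In Steps 1–3 we assume that an invariant law $\pi$ exists and prove (3), with constants depending only on $\varepsilon,\lambda,b,L,\kappa$.

**Step 1: reduction to a lattice chain.** Put
$$
m_i=\pi(\square_i)>0,\qquad p_{ij}=\frac1{m_i}\int_{\square_i}Q(x,\square_j)\,\pi(\mathrm dx),\qquad u_i=\log m_i+V(i).
$$
Then $p$ is a stochastic matrix with invariant law $m$. By Lemma A.2(iii),
$$
p_{ij}\ge\exp\big(-C(1+|i-j|^2+|\nabla V(i)|^2)\big). \tag{9}
$$
We have $m_j\ge m_ip_{ij}$ and $m_i\ge m_jp_{ji}$. Since $\nabla V$ is Lipschitz, it follows that for some constant $A$,
$$
|u_i-u_j|\le A(1+|i-j|^2+|\nabla V(i)|^2). \tag{10}
$$

Lemma A.2(i) and (iii) show that, for every $x\in\square_i$,
$$
|\log p_{ij}-\log P(x,\square_j)|\le C_\alpha+C(|i|^2+|j|^2)/\alpha.
$$
The kernel $P$ is reversible with respect to $e^{-V}$, and $V$ oscillates by at most $C(1+|i|)$ on $\square_i$. Take $\alpha$ large and use also Lemma A.2(iv). For every $\eta>0$ and all $\tau\le\tau_\eta$, we obtain
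$$
e^{-V(i)}p_{ij}\le e^{E_{ij}}e^{-V(j)}p_{ji}, \tag{11}
$$
$$
p_{ij}\le\exp\big(\tfrac12V(i)-\tfrac12V(j)-c_0|\nabla V(i)|^2+E_{ij}\big), \tag{12}
$$
where $E_{ij}=C_\eta+\eta(|i|^2+|j|^2)$. The constants $A$ and $c_0$ do not depend on $\eta$.

**Step 2: a gap in the near-critical values of $u$.** By (9), there is $C_1$ such that $e^{-V(i)}p_{ij}\ge e^{-C_1R^2}$ whenever $R\ge1$ and $|i|,|j|\le R$. Given $\varepsilon\in(0,\lambda/2]$, choose, in this order:

- $K\ge1$ with $\lambda K^2/4\ge C_1+3$;
- $h$ from Lemma A.1, applied to $(2A,K,\varepsilon)$;
- an integer $M$ with $c_0(M-1)h^2\ge C_1+3$;
- $\eta\le\lambda/2$ with $2M\eta K^2\le h/4$.

Let $\tau\le\tau_\eta$. Let $R\ge1/h$ be so large that $E_*:=M(C_\eta+2\eta K^2R^2)\le hR^2/2$. We claim that, for all large $R$,
$$
\max_{|i|\le R}u_i-\min_{|i|\le R}u_i\le\varepsilon R^2. \tag{13}
$$

Suppose not, and let $i_+$ and $i_-$ attain the maximum and the minimum. By (10), Lemma A.1 applies to the function $i/R\mapsto u_i/R^2$ on the set where $|i|\le KR$ and $|\nabla V(i)|\le hR$. It provides $u_{i_-}\le s<s'\le u_{i_+}$ with $s'-s=hR^2$ such that
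$$
|i|\le KR\ \text{ and }\ s<u_i<s'\quad\Longrightarrow\quad|\nabla V(i)|>hR. \tag{14}
$$

**Step 3: balance of crossings.** An *upcrossing* is a path $i_0,\dots,i_l$ with $u_{i_0}\le s$, $u_{i_l}\ge s'$, and all intermediate values of $u$ in $(s,s')$. A *downcrossing* is the reverse of such a path. The weight of a path is $m_{i_0}\prod_{k<l}p_{i_ki_{k+1}}$.

Along the stationary lattice chain, the two kinds of crossing alternate. The numbers of each kind that start in a given time interval therefore differ by at most one. Taking expectations over long intervals, we see that upcrossings and downcrossings have the same total weight $\Phi\le1$. The downcrossing $(i_+,i_-)$ shows that
$$
\Phi\ge e^{s-C_1R^2}.
$$

To bound $\Phi$ from above, we split the upcrossings into three families. In each we use $m_{i_0}\le e^{s-V(i_0)}$.

*(a) Paths with $l\le M$ that stay in $\{|i|\le KR\}$.* By (11), the weight of such a path is at most $e^{s-s'+E_*}$ times the weight of its reverse. The total is at most $e^{-hR^2/2}\Phi$.

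*(b) Paths that visit $\{|i|>KR\}$ at some index $k\le M$.* Cut each path at its first such point $j$. The possible completions have total probability at most one. Reverse the initial piece using (11), and sum over the reversed pieces of each length that start at $j$. The total is at most
$$
(M+1)\,e^{s+E_*}\sum_{|j|>KR}e^{-V(j)+\eta|j|^2}\le C(M+1)\,e^{s-(C_1+2)R^2}.
$$

*(c) The remaining paths.* Here $l>M$, and the points $i_0,\dots,i_M$ lie in $\{|i|\le KR\}$. By (12), (14) and $V\ge0$, this initial piece has weight at most
$$
\exp\big(s+E_*-c_0(M-1)h^2R^2\big)\le e^{s-(C_1+2)R^2}.
$$
There are at most $(3KR)^{d(M+1)}$ such pieces.

Adding the three bounds gives
$$
\Phi\le\Big(e^{-hR^2/2}+\big[C(M+1)+(3KR)^{d(M+1)}\big]e^{-2R^2}\Big)\Phi.
$$
This is impossible for large $R$, so (13) holds. Therefore $|u_i-u_0|\le C_\varepsilon+\varepsilon|i|^2$. The normalization $\sum_im_i=1$ bounds $|u_0|$, and (3) follows.

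**Step 4: existence of the invariant law.** Let $\chi$ be a smooth cutoff equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. The potentials
$$
V_N(x)=\chi(x/N)V(x)+(1-\chi(x/N))|x|^2
$$
satisfy (G$_1$) with constants independent of $N$. Far from the origin, their update maps are linear contractions. By Harris' theorem, the corresponding chains have invariant laws $\pi^N$.

By (3), these laws are tight. Each is a convolution with the fixed Gaussian $\mathcal N(0,2\tau\mathsf{Id})$, so a subsequence converges in total variation. For small $\tau$, the kernels for $V_N$ and $V$ agree on $\{|x|\le N/2\}$. The limit is therefore invariant for $V$.

**Step 5: moments.** Let $\varphi=e^{c|\cdot|^2}$ with $c$ small. By (3) with $\varepsilon=\lambda/2$, we have $\pi_\tau(\varphi^4)\le C$ and $\pi_\tau(\square_i)\ge e^{-C(1+|i|^2)}$.

For $k\ge n$, put $f(y)=\mathbb E_y\varphi(X_{k-n})$. Two applications of Lemma A.2(i) with $\alpha=2$ give
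$$
(Qf(x))^4\le Ce^{C|x|^2}Qf^4(\tilde x)
$$
for all $\tilde x$ in the cube containing $x$. Integrate over this cube against $\pi_\tau$, and use $\pi_\tau(Qf^4)\le\pi_\tau(\varphi^4)$. This proves the moment bound for $k\ge n$. For $k<n$ it follows from (6).

**Step 6: bias.** Let $D=\|\pi_\tau-\mu^*\|_{\rm TV}$ and $\Delta=\|\pi_\tau Q-\pi_\tau P\|_{\rm TV}$. Lemma A.2(ii) and Pinsker's inequality give $\Delta\le C(\sqrt\tau+\delta/\tau)$. The same lemma and the inequality $\mathrm{TV}\le1-\frac12e^{-\operatorname{KL}}$ give
$$
\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le1-\tfrac12e^{-CR^2}\qquad\text{for }|x|,|y|\le R.
$$

The positive and negative parts of $\pi_\tau-\mu^*$ each put mass at least $D-Ce^{-cR^2}$ on this ball. Hence
$$
D\le\Delta+\|(\pi_\tau-\mu^*)P\|_{\rm TV}\le\Delta+D-\tfrac12e^{-CR^2}\big(D-Ce^{-cR^2}\big).
$$
Thus $D\le Ce^{-cR^2}+2e^{CR^2}\Delta$. Optimizing over $R$ gives $D\le C\Delta^a$. ∎

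### Proof of Theorem 5.2

First let $d=3$, and take $V$ from Example 1 with $h$ small. Properties (i) and (ii) hold by construction. A translation and an additive constant give the normalization in (G$_1$); they do not affect transience, and we ignore them below. Fix $\tau$ as in Lemma A.4, with $\tau\|\nabla^2V\|_\infty\le\frac12$.

Define $t_j$ by $\phi(t_j)=j\omega$, and put $s_j=s(t_j)$. Introduce local coordinates
$$
x=\gamma(t_j)+s_jO_jy,
$$
where $O_j$ is orthogonal and $O_j\mathbf e=\gamma'(t_j)$. Let $\mathcal B_j,\mathcal B_j^+,\mathcal D_j$ be the images of $\mathcal B,\mathcal B^+,\mathcal D$.

Since $s_j=o(r(t_j)^{1/2})$, the curve converges in these coordinates to the first axis, smoothly on compact sets. Moreover, $s/s_j\to1$ and $\phi-j\omega\to y_1$. Hence $s_j^{-2}H\to G$ in $C^1_{\rm loc}$. For the same reason, $\mathcal B_{j+1}$ converges to $\omega\mathbf e+\mathcal B$ in these coordinates. In particular, $\mathcal B_j^+\subset\mathcal B_{j+1}$ for large $j$.

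By (4), $|\nabla W|=o(s_j)$ on bounded sets of $y$. The mollification changes the gradient by $O(1)=o(s_j)$. Thus the gradients of the rescaled potentials $s_j^{-2}V$ converge to $\nabla G$ locally uniformly. Their proximal maps converge as well, because they are the $2$-Lipschitz inverses of the maps $\mathsf{Id}+\tau\nabla(s_j^{-2}V)$.

The rescaled proximal errors are at most $\delta/s_j$, which tends to zero. So, for large $j$, Lemma A.4 applies with $\vartheta=s_j^{-2}$. From $\mathcal B_j$, the chain reaches $\mathcal B_{j+1}$ without leaving $\mathcal D_j$, with conditional probability at least $1-e^{-cs_j^2}$.

At most $O(R^2)$ indices $j$ satisfy $r(t_j)\le R$. Therefore $\sum_je^{-cs_j^2}<\infty$.

Fix a ball $B$, and choose $J$ so large that $\mathcal D_j\cap B=\emptyset$ for $j\ge J$ and $\sum_{j\ge J}e^{-cs_j^2}\le\frac12$. From $\mathcal B_J$, the chain never visits $B$ with probability at least $\frac12$. From any point of $B$, it enters $\mathcal B_J$ in one step with probability bounded below. Each visit to $B$ is thus the last one with conditional probability bounded below. Almost surely there are only finitely many visits, and so $|X_k|\to\infty$.

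For $d>3$, add $\frac12(x_4^2+\dots+x_d^2)$ to $V$. The first three coordinates follow the three-dimensional scheme with bounded adapted errors, which is all that the argument used. ∎

### Proof of Theorem 5.3

*(i)* Let $y=\operatorname{prox}_V^\tau(x)$. Comparison with the origin gives $V(y)\le|x||y|/\tau$. If $|y|>|x|/2$, then $\lambda|y|^{q+1}-b\le2|y|^2/\tau$, and so $|y|\le CR_\tau$. Hence
$$
|X_{k+1}|\le\tfrac12|X_k|+CR_\tau+|Z_{k+1}|.
$$
Minkowski's inequality gives the moment bound, and Harris' theorem gives geometric ergodicity.

*(ii)* We take $V$ from Example 2. The constant $K$ is fixed in Step 1.

**Step 1: a one-dimensional inequality.** For $y\ge0$, let
$$
u(y)=\min_{r>0}\big\{r^{-\beta}+\tfrac12(r-y)^2\big\},
$$
with minimizer $J(y)=y+|u'(y)|$. The function $u$ is convex and strictly decreases to $0$. Also $|u'|\le J(0)=\beta^{1/(\beta+2)}<2$. The second derivative of $r^{-\beta}$ is bounded on $[J(0),\infty)$, so $u''\le1-c_2$ for some $c_2>0$. Extend $u$ by its tangent line to $y<0$.

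Let $g=|u'(y)|$, and suppose that $\tilde y\ge J(y)-z$. Then
$$
u(\tilde y)-u(y)\le-g(g-z)+\frac{1-c_2}2(g-z)^2=\frac{z^2}2-\frac{g^2}4-\Big[\frac{g^2}4+\frac{c_2}2(g-z)^2\Big].
$$
The bracket is a positive definite quadratic form in $(g,z)$. Hence, for some $\rho\in[1,2)$,
$$
u(\tilde y)-u(y)\le\rho\,\frac{z^2}4-\frac{u'(y)^2}4. \tag{15}
$$

Define $y_*\in(0,2)$ and $U_*$ by $u(y_*)=y_*^2/2=U_*$. Choose, in this order:

- $U_*/2<a_0<a<a'<U_*/\rho$;
- $h>0$ with $(y_*+5h)^2/4<a_0$ and $u(y_-)>\rho a'$, where $y_-=y_*+h$;
- $y_+>y_*+8h$ and $\nu\in(0,1)$ with $u(y_-)-u(y_+)>\rho a'+4\nu$ and $u'(y_+)^2\ge16\nu$;
- $K>\max\{1/h,\ y_++20\}$.

**Step 2: rescaling.** Since $K^{2(\beta+2)}\ge\Lambda^{q-1}$, every $\tau\le1$ can be written as
$$
\tau=\Lambda^{-j(q-1)}\varrho^{\beta+2},\qquad j\in\mathbb N,\quad\varrho\in[K,K^3].
$$
Put $R=\Lambda^j\varrho$ and $D=\Lambda/\varrho\ge K$. Then $R\asymp R_\tau$ and $\tau F(R)=R^2$.

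The chain $Y_k=X_k/R$ is IPLA with stepsize $1$ for the potential $\widetilde V(y)=V(Ry)/F(R)$. Its errors are at most $1/R$, and its noise is that of Lemma A.3 with $\mathcal A(z)=|z|^2/4$ and $\vartheta=\tau/R^2\asymp R_\tau^{-(q+1)}$. The rescaled potential satisfies:

- $\widetilde V\ge0$ and $\widetilde V(0)=0$;
- $\widetilde V(y)\ge|y|^{-\beta}$ for $|y|\ge1/K$, with equality for $1/K\le|y|\le D-1$;
- $\widetilde V(y)\ge K>19$ for $D\le|y|\le2D$.

Write $S$ for its proximal map. We record its behavior in three regions.

*(a) If $|y|\le h$, then $|S(y)|\le2h$.* This follows by comparison with the origin.

*(b) If $y_-\le|y|\le D-3$, then $|S(y)|=J(|y|)$.* Points of norm at most $1/K$ have objective value greater than $y_*^2/2\ge u(|y|)$. All other points have value at least $u(|y|)$, with equality exactly at $J(|y|)\,y/|y|$.

*(c) If $D-3\le|y|\le D+5$, then $D-10\le|S(y)|\le D$.* The point $(D-1)y/|y|$ has objective value at most $19$. Hence $|S(y)-y|<7$ and $\widetilde V(S(y))\le19$, which excludes $D\le|S(y)|\le2D$.

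**Step 3: returning is slow.** Let $y_+\le|Y_0|\le D+5$, and suppose the noise is quiet. Then $|\zeta_i|<4$ for $i\le N$. For small $\tau$, also $(|\zeta_i|+1/R)^2/4\le\mathcal A(\zeta_i)+\nu$.

By (b) and (c), $|Y_k|\le D+5$ as long as the norm has stayed above $y_-$. Moreover, a step from region (c) ends at norm at least $D-15>y_+$.

Suppose that $l\le N$ is the first time with $|Y_l|\le y_-$. Let $k<l$ be the last time with $|Y_k|\ge y_+$. All steps between these times start in region (b), so (15) applies with $z=|\zeta_i|+1/R$. Lemma A.3(iii), with $\Psi_i=u(|Y_i|)$, gives $u(y_-)-u(y_+)<\rho a'+4\nu$. This contradicts Step 1.

Hence, for small $\tau$, with probability at least $\frac12$ the chain avoids $E=\{|y|\le h\}$ for $N=\lfloor e^{a/\vartheta}\rfloor$ steps.

**Step 4: leaving is faster.** Let $Y_0\in E$, and let $\eta=\min\{h/2,\ |u'(y_+)|/4\}$. Take $\tau$ so small that $1/R\le\eta$. Suppose that $\zeta_1$ lies within $\eta$ of $(y_*+5h)\mathbf e$ and that the next increments have norm at most $\eta$.

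By (a), $|Y_1|\in[y_-,y_+]$. By (b), the norm then grows by at least $|u'(y_+)|/2$ per step until it enters $[y_+,y_++3]$. This takes a bounded number of steps. By Lemma A.3(i), the event has probability at least $\frac12e^{-a_0/\vartheta}$.

By Step 3 and the strong Markov property, the expected return time to $E$ is at least $\frac14e^{-a_0/\vartheta}N$ from every point of $E$. Kac's formula now gives
$$
\pi_\tau(|x|\le hR)\le\frac{4e^{a_0/\vartheta}}N\le8e^{-(a-a_0)/\vartheta}.
$$
Since $R\asymp R_\tau$ and $1/\vartheta\asymp R_\tau^{q+1}$, this proves (ii). ∎
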